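# Nearly-Fair Division of Goods and Chores with Capacity Constraints for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible goods and chores among $n$ agents. The items are grouped into categories, and a capacity, common to all agents, limits how many items of each category an agent may take. For additive goods, a feasible allocation that is envy-free up to one item (EF1) has been known to exist since 2018. For general additive chores, or mixtures of goods and chores, the corresponding statement was, to our knowledge, known only for two agents or for a single category.

We prove it for any number of agents and categories. Suppose that the capacities suffice to allocate all items, and that the utilities are additive with arbitrary signs or, more generally, cancelable. Then some feasible allocation is envy-free up to one good and one chore, where the two removed items may belong to different categories. When all items are chores, this allocation is EF1.

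The proof rests on a new ordinal pairing theorem, derived from Brouwer's fixed-point theorem. The allocation can be computed in time $n!\cdot\mathrm{poly}(n,m)$. We make no efficiency guarantee, and we show that, already with three agents, there may be no EF1 allocation of chores that maximizes a positively weighted sum of utilities.

## 1 Introduction

Many problems of fair division concern work that has to be done. Consider a hospital ward that divides its duties among its physicians. The duties fall into *categories*, such as night shifts, weekend shifts and teaching sessions. Each category has a *capacity*, which limits how many of its duties one physician may be given. Most duties are *chores*, with negative utility. Some may be *goods* for some of the physicians: one enjoys teaching, while another would gladly avoid it. An allocation of all the duties that respects the capacities is called *feasible*.

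Envy cannot always be avoided with indivisible items, so the usual goal is *envy-freeness up to one item* (EF1) [9, 20]. For additive goods, Biswas and Barman [7] proved that a feasible EF1 allocation always exists. Their proof repeatedly lets agents exchange bundles along cycles of envy, and this step fails for chores. An agent may give up a bundle with one large chore for a better bundle with many small ones, after which no single removal eliminates her envy.

Shoshan, Hazon and Segal-Halevi [23] studied capacity constraints with both goods and chores. They observed that EF1 may then be impossible: if a category of capacity 1 consists of one good and one chore, one of two agents must take the chore while the other takes the good. They therefore proposed *envy-freeness up to one good and one chore* (EF[1,1]), and attained it for two agents, together with Pareto optimality (PO). They showed that several standard techniques fail in this setting, and named three or more agents as the main challenge.

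For three or more agents, even the fairness part of this challenge has remained unresolved, as far as we know, and even when all items are chores. We settle this part, using the version of EF[1,1] that has since become standard [12, 19], in which the two removed items need not share a category.

> **Main result (Theorem 4.8).** For any number of agents with additive utilities of arbitrary signs, and any common capacities that suffice to allocate all items, a feasible EF[1,1] allocation exists. If each agent regards all items as chores, or all items as goods, the allocation is EF1. The same holds for cancelable utilities.

Cancelable utilities include budget-additive and unit-demand utilities and their negatives. The theorem also extends to transversal matroid constraints. It further implies that chores can always be divided so that EF1 holds both for the agents' own costs and for an objective measure such as working hours.

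The allocation can be computed in polynomial time when the number of agents is fixed, or when the agents agree on the ranking and the signs of the items within each category. For general additive utilities we show only that the problem is in PPAD. Unlike the two-agent result of [23], ours does not guarantee PO.

The proof is based on the following ideas. We cut the categories into *layers* of $n$ items and add one layer at a time, giving one new item to each bundle. An agent can remain nearly envy-free in two ways. She can keep her bundle and receive a good enough new item. Or she can move to a good enough bundle, in which case its new item does not matter, since this is the item she will remove.

What is "good enough" depends on how the new items are paired with the bundles, so the pairing and the exchanges must be chosen together. To do this, we place the bundles and the items on a time line and define two markets, one for bundles and one for items. A fixed point clears both markets fractionally. The time line is arranged so that the two markets can then be rounded *independently*, and every pair of roundings is fair.

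## 2 Related Work

### 2.1 Mixtures of Goods and Chores

Without constraints, Aziz et al. [1] find an EF1 allocation for additive mixed utilities. Bhaskar, Sricharan and Vaish [6] show that eliminating arbitrary envy cycles can destroy EF1 for chores, and repair this by using top-trading cycles.

Igarashi et al. [18] find a *balanced* EF[1,1] allocation, in which bundle sizes differ by at most one, for any number of additive agents. This covers the case of a single category. Cookson et al. [12] obtain balanced EF[1,1] allocations for arbitrary utilities, when the utilities are identical or the number of agents is a prime power.

### 2.2 Constraints

The theorem of Biswas and Barman [7] has been extended in several directions for goods. Dror, Feldman and Segal-Halevi [15] consider agents with different capacities. Cookson and Shah [13] handle transversal matroids, and laminar matroids with three agents. Bérczi et al. [3] handle arbitrary matroids with identical additive utilities.

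### 2.3 Efficiency and Fairness

Mahara [21] proves that EF1 and PO are compatible for additive chores without constraints. With $k$ categories, Igarashi and Meunier [19] find a PO allocation in which any agent can be made envy-free by reallocating at most $\min\{k+1,n\}(n-1)$ items. Cookson, Shah and Verma [14] obtain, for goods, an efficient allocation in which envy is eliminated by one removal per category. These last two fairness guarantees weaken as the number of agents or categories grows.

### 2.4 Alternative Techniques

The methods of [19, 21, 23] search among allocations that maximize a weighted sum of utilities. Appendix A shows that, with three agents and three categories, none of these allocations need be EF1. Our theorem therefore cannot be obtained in this way.

Our proof uses several earlier ideas. Adding one category at a time, with exchanges of whole bundles, is due to [7]. Our two markets are fractional relatives of top trading cycles [22] and of the eating procedure of Bogomolnaia and Moulin [8]. Rounding a doubly stochastic matrix obtained from a topological argument goes back to Gale [17]. Certifying EF[1,1] by a threshold is also done in [12]. The new ingredients are the pairing theorem (Theorem 4.7) and the coupling of the two markets that proves it.

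**Table 1: The closest results.**

| paper | agents | utilities | items | constraints | fairness | PO |
|---|---|---|---|---|---|---|
| [7] | any | additive | goods | categories | EF1 | – |
| [23] | 2 | additive | mixed | categories | EF[1,1], same category | yes |
| [18] | any | additive | mixed | balanced | EF[1,1] | – |
| [12] | prime power | arbitrary | mixed | balanced | EF[1,1] | – |
| [19] | any | additive | mixed | categories | $\min\{k+1,n\}(n-1)$ reallocations | yes |
| [14] | any | additive | goods | categories | one removal per category | yes |
| **here** | **any** | **cancelable** | **mixed** | **categories** | **EF[1,1]; EF1 for chores** | – |

## 3 Notations

An instance consists of:

- A set $N=[n]$ of agents and a set $M$ of $m\ge 1$ items.
- A partition of $M$ into categories $C_1,\dots,C_k$.
- Integer capacities $s_1,\dots,s_k$ with $s_c\ge |C_c|/n$. Without this inequality, the items cannot all be allocated.
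- A utility function $u_i:2^M\to\mathbb R$ for each agent $i$.

We write $S+o$ for $S\cup\{o\}$, $S-o$ for $S\setminus\{o\}$, and $u_i(o)$ for $u_i(\{o\})$.

An *allocation* of a set $M'\subseteq M$ is a partition $A=(A_1,\dots,A_n)$ of $M'$ into possibly empty bundles. Unless stated otherwise, $M'=M$. A bundle is *feasible* if it contains at most $s_c$ items of each category $C_c$. An allocation is feasible if all its bundles are.

**Definition 3.1** (following Berger et al. [5]). A utility function $u$ is *cancelable* if, for all $S,T\subseteq M$ and all $o\in M\setminus(S\cup T)$,
$$u(S)\ge u(T)\quad\Longrightarrow\quad u(S+o)\ge u(T+o).$$

We do not require monotonicity. Every additive function is cancelable, whatever the signs of the items, and the negative of a cancelable function is cancelable. Throughout the paper, all utilities are assumed to be cancelable.

**Definition 3.2.** An allocation $A$ is *EF[1,1]* if for all $i,j\in N$ there are sets $T\subseteq A_i$ and $G\subseteq A_j$, with $|T|\le1$ and $|G|\le1$, such that
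$$u_i(A_i\setminus T)\ \ge\ u_i(A_j\setminus G).$$
It is *EF1* if these sets can always be chosen with $|T|+|G|\le 1$.

**Lemma 3.3.** *Suppose that each $u_i$ is either non-decreasing (only goods) or non-increasing (only chores). Then every EF[1,1] allocation is EF1.*

*Proof.* Take $T$ and $G$ as in Definition 3.2. If $u_i$ is non-decreasing, then $u_i(A_i)\ge u_i(A_i\setminus T)\ge u_i(A_j\setminus G)$. If it is non-increasing, then $u_i(A_i\setminus T)\ge u_i(A_j\setminus G)\ge u_i(A_j)$. ∎

**Remark 3.4.** Shoshan et al. [23] write EF[1,1,U] for Definition 3.2, and reserve the name EF[1,1] for the stronger notion in which $T$ and $G$ lie in one category. Under the assumption of Lemma 3.3, the two notions coincide. We do not prove the stronger notion for general mixed instances. Corollary 4.10 gives a different guarantee that involves only one category.

## 4 Finding an EF[1,1] Division

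We first reduce the problem to a purely ordinal question about pairing $n$ bundles with $n$ items. We then answer this question and present the algorithm.

### 4.1 Preprocessing

Split each category $C_c$ into $\lceil |C_c|/n\rceil$ *layers*, of which all but at most one have exactly $n$ items. Complete a smaller layer to size $n$ with dummy items.

Extend the utilities by ignoring the dummies, that is, $u_i(S):=u_i(S\cap M)$. The extended utilities are cancelable, since adding a dummy changes no utility. Deleting the dummies from an EF[1,1] allocation leaves it EF[1,1].

A bundle with exactly one item from each layer contains $\lfloor |C_c|/n\rfloor$ or $\lceil |C_c|/n\rceil$ real items of $C_c$. Since $\lceil |C_c|/n\rceil\le s_c$, it is feasible. So it suffices to find an EF[1,1] allocation in which every bundle has exactly one item from each layer.

### 4.2 Adding a Layer

**Definition 4.1.** A *pairing problem* consists of two disjoint sets of $n$ objects each, a set $H=\{h_1,\dots,h_n\}$ of *bundles* and a set $O$ of *items*, together with a *score* function $v_i:H\cup O\to\mathbb R$ for each agent $i$.

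A *pairing* consists of a bijection $\sigma:N\to O$ and a permutation $\pi$ of $N$. The item $\sigma(l)$ is attached to the bundle $h_l$, and agent $i$ receives $h_{\pi(i)}$ with its attached item. The *threshold* of agent $i$ is
$$\mu_i:=\max_{l\in N}\ \min\{v_i(h_l),\,v_i(\sigma(l))\}.$$
The pairing is *acceptable* if every agent $i$ satisfies at least one of the following:

- **(a)** $v_i(h_{\pi(i)})\ge\mu_i$;
- **(b)** $\pi(i)=i$ and $v_i(\sigma(i))\ge\mu_i$.

We think of $h_i$ as the current bundle of agent $i$. The difficulty lies in the requirement $\pi(i)=i$ in (b): a good item helps an agent only if she keeps her own bundle.

Let $A$ be an allocation of some of the items, and let $O$ be a set of $n$ unallocated items. For each agent $i$, choose a set $T_i\subseteq A_i$ with $|T_i|\le1$ that maximizes $u_i(A_i\setminus T_i)$, and put $B_i:=A_i\setminus T_i$. The *pairing problem of $(A,O)$* has the scores
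$$v_i(h_l):=u_i(A_l)\quad(l\in N),\qquad\qquad v_i(o):=u_i(B_i+o)\quad(o\in O).\tag{1}$$

**Lemma 4.2.** *Let $A$ be EF[1,1], and let $(\sigma,\pi)$ be an acceptable pairing for the scores (1). Then the allocation $A'$ given by $A'_i:=A_{\pi(i)}+\sigma(\pi(i))$ is EF[1,1].*

*Proof.* Fix an agent $i$. We show that removing at most one item makes her own bundle worth at least $\mu_i$ to her, and that removing at most one item makes any bundle worth at most $\mu_i$ to her.

Consider her own bundle. In case (a), removing the new item leaves utility $u_i(A_{\pi(i)})\ge\mu_i$. In case (b), removing $T_i$ leaves utility $u_i(B_i+\sigma(i))\ge\mu_i$.

Now consider any bundle $A_l+\sigma(l)$ of $A'$. By the definition of $\mu_i$, one of two cases holds.

- If $v_i(h_l)\le\mu_i$, then removing $\sigma(l)$ leaves utility $u_i(A_l)\le\mu_i$.
- Otherwise, $v_i(\sigma(l))\le\mu_i$. Since $A$ is EF[1,1], the choice of $T_i$ gives a set $G\subseteq A_l$ with $|G|\le1$ and $u_i(A_l\setminus G)\le u_i(B_i)$. (For $l=i$, take $G=T_i$.) The item $\sigma(l)$ lies in neither $A_l\setminus G$ nor $B_i$, so cancelability gives
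$$u_i\big((A_l\setminus G)+\sigma(l)\big)\ \le\ u_i\big(B_i+\sigma(l)\big)\ =\ v_i(\sigma(l))\ \le\ \mu_i .$$
Hence it suffices to remove $G$. ∎

For example, consider the additive chores in Table 2. The current bundles are $A_l=\{a_l,b_l\}$, and the new layer is $\{o_1,o_2,o_3\}$.

**Table 2: Utilities in the example.**

| | $a_1$ | $b_1$ | $a_2$ | $b_2$ | $a_3$ | $b_3$ | $o_1$ | $o_2$ | $o_3$ |
|---|---|---|---|---|---|---|---|---|---|
| Agent 1 | −9 | 0 | −1 | −1 | 0 | 0 | 0 | $-z$ | $-z$ |
| Agent 2 | −1 | −1 | −9 | 0 | 0 | 0 | 0 | $-z$ | $-z$ |
| Agent 3 | −9 | −9 | −9 | −9 | 0 | 0 | 0 | $-z$ | $-z$ |

The allocation $A$ is EF1, and agents 1 and 2 envy each other. Whether they should exchange their bundles depends on the new layer.

If $z=1/2$, they must not exchange, since each would then envy agent 3 by more than one chore. Keeping all bundles and setting $\sigma(l)=o_l$ is acceptable.

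If $z=5$, keeping all bundles is impossible. One of agents 1 and 2 would miss $o_1$, and would envy its holder by more than one chore. With $\sigma(l)=o_l$ the thresholds are $(-5,-2,-5)$, and the exchange between agents 1 and 2 is acceptable.

### 4.3 Finding an Acceptable Pairing

Fix an arbitrary pairing problem. For each agent $i$, fix a strict order $\succ_i$ on $H\cup O$ that ranks the objects by decreasing score, breaking ties arbitrarily. The word "favorite" always refers to this order.

#### 4.3.1 Schedules and Demands

**Definition 4.3.** A *schedule* $(d,r)$ gives each bundle $h_l$ a *deadline* $d_l\in[0,2n]$, and each item $o$ a *release time* $r_o\in[-1,2n]$. At a time $\theta\in\mathbb R$, the bundle $h_l$ is *available* if $\theta\le d_l$, and the item $o$ is *available* if $\theta\ge r_o$.

As time passes, bundles disappear and items appear. Each agent $i$ has two consecutive windows of length 1, the second of which ends at the deadline of her own bundle.

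- In her *bundle window* $[d_i-2,\,d_i-1]$, she considers her favorite available object in $H\cup O$. There is one, since $h_i$ is available. If it is a bundle, she demands that bundle. If it is an item, she demands her own bundle $h_i$.
- In her *item window* $[d_i-1,\,d_i]$, she demands her favorite available item, if any item is available.

Let $x_{ij}$ be the length of time in her bundle window during which agent $i$ demands $h_j$. Let $y_{io}$ be the length of time in her item window during which she demands $o$. Then
$$\sum_{j\in N}x_{ij}=1,\qquad\qquad\sum_{o\in O}y_{io}\le1\qquad\text{for all } i\in N.\tag{2}$$
Note that an agent demands an item for $h_i$ even if she is going to leave $h_i$. This is what separates the two markets.

**Lemma 4.4.** *The numbers $x_{ij}$ and $y_{io}$ are continuous functions of the schedule.*

*Proof.* The bundle $h_j$ is the favorite available object of agent $i$ at time $\theta$ exactly when $\theta\le d_j$, $\theta>d_l$ for all $h_l\succ_i h_j$, and $\theta<r_o$ for all items $o\succ_i h_j$. Writing $t^+=\max\{t,0\}$, we get for $j\ne i$:
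$$x_{ij}=\Big(\min\big(\{d_i-1,\,d_j\}\cup\{r_o: o\succ_i h_j\}\big)-\max\big(\{d_i-2\}\cup\{d_l: h_l\succ_i h_j\}\big)\Big)^+ .$$
Moreover, $x_{ii}=1-\sum_{j\ne i}x_{ij}$. In the same way,
$$y_{io}=\Big(\min\big(\{d_i\}\cup\{r_{o'}: o'\in O,\ o'\succ_i o\}\big)-\max\{d_i-1,\,r_o\}\Big)^+ .$$
All these expressions are continuous. ∎

#### 4.3.2 Clearing Both Markets

**Lemma 4.5.** *There is a schedule for which both matrices $(x_{ij})$ and $(y_{io})$ are doubly stochastic.*

*Proof.* Denote the total demands by $X_j:=\sum_i x_{ij}$ and $Y_o:=\sum_i y_{io}$. Let $[t]_a^b:=\min\{b,\max\{a,t\}\}$. Define a map $\Phi(d,r)=(d',r')$ by
$$d'_j:=\big[\,d_j+1-X_j\,\big]_0^{2n},\qquad\qquad r'_o:=\big[\,r_o+Y_o-1\,\big]_{-1}^{2n}.$$
By Lemma 4.4, $\Phi$ is a continuous map from the box of schedules to itself. By Brouwer's theorem, it has a fixed point. At a fixed point,
$$X_j>1\Rightarrow d_j=0,\qquad\qquad X_j<1\Rightarrow d_j=2n,\tag{3}$$
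$$Y_o>1\Rightarrow r_o=2n,\qquad\qquad Y_o<1\Rightarrow r_o=-1.\tag{4}$$
We show that every fixed point has the required property.

*The item market.* All item windows lie in $[-1,2n]$. An item with $r_o=2n$ therefore has $Y_o=0$, and so (4) implies that $Y_o\le1$ for every item.

Suppose that $Y_o<1$ for some $o$. Then the total demand for items is less than $n$. But by (4), this item is available throughout every item window. So every row of $y$ sums to 1, and the total demand is $n$, a contradiction. Hence every column of $y$ sums to 1. By (2), so does every row.

*The bundle market.* By (2), $\sum_jX_j=n$. Suppose that the $X_j$ are not all equal to 1. Then $X_p<1<X_q$ for some $p$ and $q$, and (3) gives $d_p=2n$ and $d_q=0$.

Sort the $n$ deadlines. The $n-1$ gaps between consecutive deadlines add up to $2n$, so one gap is longer than 2. Let $S$ be the set of agents whose deadlines lie above this gap. Then $p\in S$, and
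$$d_l<d_i-2\qquad\text{for all } i\in S,\ l\notin S .$$
Thus, during the bundle window of an agent in $S$, no bundle $h_l$ with $l\notin S$ is available. The agents in $S$ demand only bundles of $S$, and so $\sum_{j\in S}X_j\ge|S|$.

On the other hand, every $j\in S$ has $d_j>0$, and hence $X_j\le1$ by (3). Since $X_p<1$, we get $\sum_{j\in S}X_j<|S|$, a contradiction. ∎

#### 4.3.3 Rounding the Two Markets

**Lemma 4.6.** *Fix a schedule. Let $\pi$ be any permutation with $x_{i\pi(i)}>0$ for all $i$, and let $\sigma:N\to O$ be any bijection with $y_{i\sigma(i)}>0$ for all $i$. Then $(\sigma,\pi)$ is acceptable.*

*Proof.* For each $l$, the item $\sigma(l)$ is available at some time in the item window of agent $l$. Hence $r_{\sigma(l)}\le d_l$. It follows that *at every time, at least one of $h_l$ and $\sigma(l)$ is available*.

Consequently, if $z$ is the favorite available object of agent $i$ at any time, then $v_i(z)\ge\min\{v_i(h_l),v_i(\sigma(l))\}$ for all $l$. That is,
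$$v_i(z)\ge\mu_i.\tag{5}$$

Fix an agent $i$. Since $x_{i\pi(i)}>0$, she demands $h_{\pi(i)}$ at some time $\theta$ in her bundle window. Let $z$ be her favorite available object at time $\theta$.

If $z$ is a bundle, then $z=h_{\pi(i)}$, and (5) is condition (a).

If $z$ is an item, then $\pi(i)=i$. Since $y_{i\sigma(i)}>0$, there is a time $\theta'$ in her item window at which $\sigma(i)$ is her favorite available item. We have $\theta\le d_i-1\le\theta'$, so $z$ is still available at time $\theta'$. Therefore $v_i(\sigma(i))\ge v_i(z)\ge\mu_i$, which is condition (b). ∎

**Theorem 4.7.** *Every pairing problem has an acceptable pairing.*

*Proof.* Take the schedule of Lemma 4.5. By the Birkhoff–von Neumann theorem, the positive entries of a doubly stochastic matrix contain a perfect matching. Applying this to $x$ and to $y$ gives $\pi$ and $\sigma$ as in Lemma 4.6. ∎

### 4.4 Algorithm for Any Number of Agents

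> **Algorithm 1: Finding a feasible EF[1,1] allocation**
>
> 1. Split the categories into layers and add dummies, as in Section 4.1.
> 2. Set $A_i\gets\emptyset$ for all $i$.
> 3. For each layer $O$, in any order:
>    - Find an acceptable pairing $(\sigma,\pi)$ for the pairing problem of $(A,O)$.
>    - Simultaneously for all $i$, set $A_i\gets A_{\pi(i)}+\sigma(\pi(i))$.
> 4. Delete the dummies and return $A$.

**Theorem 4.8.** *For any number of agents with cancelable utilities, and in particular with additive utilities of arbitrary signs, Algorithm 1 returns a feasible EF[1,1] allocation. Every agent receives $\lfloor|C_c|/n\rfloor$ or $\lceil|C_c|/n\rceil$ items of each category $C_c$. If each agent has only goods or only chores, the allocation is EF1.*

*Proof.* The empty allocation is EF[1,1]. In each iteration, an acceptable pairing exists by Theorem 4.7, and the new allocation is EF[1,1] by Lemma 4.2.

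Each iteration adds exactly one item of the current layer to each bundle, and moves bundles only as a whole. So every final bundle has exactly one item from each layer. By Section 4.1, deleting the dummies gives a feasible EF[1,1] allocation with the stated numbers of items. The last claim follows from Lemma 3.3. ∎

In the next theorem, evaluating a utility counts as one step. We say that the agents *agree within categories* if, for each category $C_c$, the sets $\emptyset$ and $\{o\}$, for $o\in C_c$, can be listed in an order along which every $u_i$ is non-increasing. The agents may still disagree on the sizes of the utilities and on comparisons between categories.

**Theorem 4.9.**

1. *Algorithm 1 can be implemented in $O(n!\,n^3m+nm^2)$ steps.*
2. *If the agents agree within categories, it can be implemented in $O(n^3m+nm^2)$ steps.*
3. *For additive rational utilities, finding a feasible EF[1,1] allocation is in PPAD.*

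*Proof.* There are at most $m$ layers, and computing the scores (1) takes $O(nm+n^2)$ steps per layer. It remains to solve the pairing problems.

(1) Try all $n!$ bijections $\sigma$. Each of them determines the thresholds. Build the bipartite graph that joins agent $i$ to $h_j$ if $v_i(h_j)\ge\mu_i$, or if $j=i$ and $v_i(\sigma(i))\ge\mu_i$. Its perfect matchings are exactly the permutations $\pi$ for which $(\sigma,\pi)$ is acceptable. Searching for one takes $O(n^3)$ steps, and by Theorem 4.7 the search succeeds for some $\sigma$.

(2) Order the layer so that $u_i(o_1)\ge\dots\ge u_i(o_n)$ for all $i$. Adding the items of $B_i$ one at a time and using cancelability, we get $v_i(o_1)\ge\dots\ge v_i(o_n)$.

We maintain a set $R$ of remaining agents, initially $N$. With $q=|R|$, the unused objects are the bundles $h_l$ for $l\in R$ and the items $o_1,\dots,o_q$. In each round, every $i\in R$ points to an object $z_i$ of highest score in $\{h_l:l\in R\}\cup\{o_q\}$.

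- If some agent $i$ points to $o_q$, set $\pi(i)=i$ and $\sigma(i)=o_q$, and remove this agent from $R$.
- Otherwise, the pointers contain a cycle $K\subseteq R$, possibly a loop. Give each agent of $K$ the bundle she points to. Attach the last $|K|$ unused items to these bundles arbitrarily, and remove $K$ from $R$.

Consider an agent $i$ removed in this round, with $R$ as at the start of the round. For $l\in R$ we have $v_i(z_i)\ge v_i(h_l)$. For $l\notin R$ we have $v_i(z_i)\ge v_i(o_q)\ge v_i(\sigma(l))$. So $v_i(z_i)\ge\mu_i$, and she satisfies (a) or (b). There are at most $n$ rounds, each of $O(n^2)$ steps.

(3) By the formulas in Lemma 4.4, the map $\Phi$ is computed by a circuit of polynomial size with rational constants and gates $+,-,\min,\max$. Finding an exact rational fixed point of such a self-map of a box is in PPAD [16]. From a fixed point, two matching computations give an acceptable pairing. Thus Algorithm 1 runs in polynomial time with at most $m$ calls to a PPAD problem. Feasibility and EF[1,1] can be checked in polynomial time, and PPAD is closed under polynomial-time Turing reductions [10]. ∎

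### 4.5 Consequences

For additive utilities, the chores case of Theorem 4.8 gives a second guarantee for mixed instances. Each agent can eliminate all her envy by one feasible change in her own bundle.

**Corollary 4.10.** *For additive utilities of arbitrary signs, there is a feasible allocation $A$ with the following property. Every agent $i$ has a feasible bundle $S_i$ with $u_i(S_i)\ge u_i(A_j)$ for all $j$, where $S_i$ is obtained from $A_i$ by removing at most one item and adding at most one item, both of the same category.*

*Proof.* Form the layers as in Section 4.1. For every item $o$ of a layer $O$, including the dummies, put
$$u'_i(o):=u_i(o)-\max_{o'\in O}u_i(o')\ \le\ 0 .$$
Apply Theorem 4.8 to the additive utilities $u'_i$, treating the dummies as ordinary items and the layers as categories of capacity 1. This gives an EF1 allocation $A$ of chores. If $t$ is a worst item of $A_i$ under $u'_i$, then $u'_i(A_i-t)\ge u'_i(A_j)$ for all $j$.

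Let $o^*$ be a best item for $i$ in the layer of $t$, and put $S_i:=A_i-t+o^*$. Since $u'_i(o^*)=0$, we have $u'_i(S_i)\ge u'_i(A_j)$. Both $S_i$ and $A_j$ contain exactly one item from each layer, so the same inequality holds for $u_i$. Finally, delete the dummies. ∎

The next two corollaries use known reductions to capacity constraints, which were previously applied to goods.

In a *transversal matroid* constraint, we are given a bipartite graph between the items and a set of slots. A bundle is feasible if its items can be matched to distinct slots. The reduction below is from [4], and was used for goods in [13].

**Corollary 4.11.** *Suppose that agents with cancelable utilities share a transversal matroid constraint that admits a feasible allocation. Then it admits a feasible EF[1,1] allocation, which is EF1 if all items are chores.*

*Proof.* Take a feasible allocation, and match each of its bundles into the slots. At most $n$ items are matched to any one slot. Declare these items a category of capacity 1. Every bundle that respects these capacities can be matched to distinct slots, so Theorem 4.8 applies. ∎

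The last reduction was used for goods by Barman et al. [2].

**Corollary 4.12.** *Suppose that there are no capacity constraints, the utilities are cancelable and non-increasing, and each chore has an objective non-negative size. Then some allocation is EF1 both for the agents' utilities and for the total size of a bundle, viewed as a common cost.*

*Proof.* Sort the chores by non-increasing size, and cut the list into consecutive blocks of $n$, the last of which may be shorter. Apply Theorem 4.8 with the blocks as categories of capacity 1. The allocation is EF1 for the agents' utilities.

For any agents $i$ and $j$, the chore of $i$ from block $b+1$ is no larger than the chore of $j$ from block $b$. So, after removing her chore from the first block, if she has one, the total size of $i$'s bundle is at most that of $j$'s. ∎

## 5 Conclusion and Future Work

For cancelable utilities and any number of agents, common capacity constraints never rule out EF1 for chores, or EF[1,1] for goods and chores, provided that all items can be allocated. The main tool, Theorem 4.7, uses only the agents' rankings of $2n$ objects. It may be useful in other settings where envy cycles cannot be eliminated freely.

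### 5.1 Polynomial Time

We do not know whether a feasible EF1 allocation of additive chores can be found in polynomial time when $n$ is part of the input. A polynomial-time algorithm for the pairing problem would suffice.

### 5.2 Stronger Guarantees

We leave open whether, for three or more agents with mixed utilities, the removed good and chore can always be taken from one category, as in [23]. In Lemma 4.2, one of them may be new while the other is old. It would also be interesting to know which efficiency properties can be added to Theorem 4.8, given the obstacle in Appendix A.

### 5.3 More General Constraints

Our proof uses two features of the constraints: any new item fits into any bundle, and any bundle is feasible for any agent. The first fails for general matroids, and the second fails when agents have different capacities. Both settings seem to require a new way of adding items.

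## References

[1] H. Aziz, I. Caragiannis, A. Igarashi, T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems* 36, 2022.

[2] S. Barman, S. Ebadian, M. Latifian, N. Shah. Fair division with market values. arXiv:2410.23137, 2024.

[3] K. Bérczi, S. Liu, V. Reis, J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[4] K. Bérczi, T. Schwarcz, Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM Journal on Discrete Mathematics* 35, 2021.

[5] B. Berger, A. Cohen, M. Feldman, A. Fiat. Almost full EFX exists for four agents. *AAAI*, 2022.

[6] U. Bhaskar, A. R. Sricharan, R. Vaish. On approximate envy-freeness for indivisible chores and mixed resources. *APPROX*, 2021.

[7] A. Biswas, S. Barman. Fair division under cardinality constraints. *IJCAI*, 2018.

[8] A. Bogomolnaia, H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100, 2001.

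[9] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119, 2011.

[10] S. R. Buss, A. S. Johnson. Propositional proofs and reductions between NP search problems. *Annals of Pure and Applied Logic* 163, 2012.

[11] H. Chandramouleeswaran, P. Nimbhorkar. Approximate envy-freeness and Pareto optimality beyond additivity. arXiv:2607.18220, 2026.

[12] B. Cookson, J. de Raaij, M. Dupré la Tour, N. Shah. Balanced fair division. arXiv:2612.29275, 2026.

[13] B. Cookson, N. Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121, 2026.

[14] B. Cookson, N. Shah, P. Verma. Work on fair and efficient balanced allocations, 2026. Cited as described in [11, 12].

[15] A. Dror, M. Feldman, E. Segal-Halevi. On fair division under heterogeneous matroid constraints. *Journal of Artificial Intelligence Research* 76, 2023.

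[16] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39, 2010.

[17] D. Gale. Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory* 13, 1984.

[18] A. Igarashi, Y. Kawase, W. Suksompong, H. Sumita. Fair division with two-sided preferences. *Games and Economic Behavior* 147, 2024.

[19] A. Igarashi, F. Meunier. Fair and efficient allocation of indivisible items under category constraints. arXiv:2503.20260, 2025.

[20] R. J. Lipton, E. Markakis, E. Mossel, A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[21] R. Mahara. Existence of fair and efficient allocation of indivisible chores. *SODA*, 2026.

[22] L. Shapley, H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics* 1, 1974.

[23] H. Shoshan, N. Hazon, E. Segal-Halevi. Efficient nearly-fair division with capacity constraints. *AAMAS*, 2023.

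## Appendix A: A Method that Does Not Work

For two additive agents, a nearly-fair allocation can always be found among the feasible allocations that maximize $\sum_i w_iu_i(A_i)$ for some positive weights $w$ [23]. This fails for three agents.

**Proposition A.1.** *There is an instance with three additive agents and nine chores in which no feasible EF1 allocation maximizes $\sum_iw_iu_i(A_i)$ over the feasible allocations, for any positive weights $w$.*

*Proof.* There are three categories, each of capacity 1:
$$\{a_0,a_2,a_4\},\qquad\{b_0,b_2,b_4\},\qquad\{c_0,c_1,c_2\}.$$
The subscript of a chore is its *size*. Each agent is *familiar* with the chores listed in Table 3. A familiar chore costs her its size, and any other chore costs her its size plus $1/4$. Utilities are the negatives of costs.

**Table 3: Familiar chores.**

| | first category | second category | third category |
|---|---|---|---|
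| Agent 1 | $a_0,a_2$ | $b_0,b_4$ | $c_2$ |
| Agent 2 | $a_2,a_4$ | $b_0,b_4$ | $c_0$ |
| Agent 3 | $a_4,a_0$ | $b_2$ | $c_1$ |

In a feasible allocation, every agent gets three chores. Let $\ell_i$ be the total size of agent $i$'s bundle, so that $\ell_1+\ell_2+\ell_3=15$.

Call a feasible allocation *basic* if every agent gets only familiar chores. There are four basic allocations, and their size vectors are
$$(2,6,7),\qquad(6,2,7),\qquad(4,8,3),\qquad(8,4,3).$$
The convex hull of these vectors is
$$P=\{\ell:\ \ell_1+\ell_2+\ell_3=15,\ \ 3\le\ell_3\le7,\ \ |\ell_1-\ell_2|\le4\}.$$

Let $A$ be feasible and EF1, with size vector $\ell$. After removing at most one chore, agent $i$'s cost is at least $\ell_i-4$. Her cost for $A_j$ is at most $\ell_j+3/4$. Since sizes are integers, $\ell_i-\ell_j\le4$ for all $i,j$. This has two consequences.

First, $A$ is not basic, because each of the four vectors above has two coordinates that differ by 5.

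Second, $\ell\in P$. Indeed, $\ell_3\ge8$ would make the total size at least 16, and $\ell_3\le2$ would make it at most 14.

Now fix positive weights $w$. Since $A$ is not basic, its weighted cost is strictly larger than $\sum_iw_i\ell_i$. Since $\ell\in P$, some basic allocation has weighted cost at most $\sum_iw_i\ell_i$. Hence $A$ does not maximize the weighted sum of utilities. ∎
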